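\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{The Value of Mediation with Two Actions:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Arieli, Geffner and Tennenholtz that compares mediation with long cheap talk in finite sender-receiver games with two actions. A single averaging argument turns any mediated equilibrium into a cheap talk equilibrium that uses at most one bit and is at least as good for the receiver and for every type of the sender. Hence mediation has no value for any welfare function that is monotone in the players' expected utilities. This is the monotonicity that the original proof uses. The original statement assumes pointwise monotonicity instead, and we show by a three-type example that it is false in that form. We also determine exactly for which welfare functions the conclusion holds. These last two results assume countable message sets and allow conversations of any length.
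\end{abstract}

\section{Introduction}

A recurring question in the theory of strategic communication is whether a trusted intermediary can achieve more than a direct conversation. In the basic setting, a sender knows the state of the world, a receiver chooses an action, and both care about the state and the action. Before the receiver acts, the two either talk to each other for as long as they wish (\emph{long cheap talk}) or talk to a \emph{mediator}. For a given welfare function, the \emph{value of mediation} is the best equilibrium welfare with a mediator divided by the best equilibrium welfare without one.

The main theorem of Arieli, Geffner and Tennenholtz~\cite[Theorem~1]{AGT} (AGT from now on) asserts that this ratio is $1$ in finite games where the receiver has at most two actions and welfare is monotone in the utilities of the players.

Our first result is a half-page proof of this theorem, with monotonicity understood in terms of \emph{expected} utilities. The idea is to fix the mediator's coin. A mediated outcome is an average of deterministic threshold rules. The constant rules are no better than this average for the receiver, so, unless the outcome is itself constant, some non-constant rule is at least as good for him. A non-constant threshold rule always gives the sender what she wants, and so she can be trusted to apply it herself.

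Our second result shows that this reading of monotonicity cannot be replaced by the printed one. AGT define monotonicity \emph{pointwise}, on pairs of a state and an action, but their proof applies it to expected utilities. The two notions both cover the welfare functions that AGT name, which are the two utilities and their positive linear combinations. Under the pointwise definition alone, however, the theorem is false: we give a game with three types in which the value of mediation is infinite.

Our third result accounts for everything that remains of the printed statement. For a finite game with two actions and an arbitrary welfare function, it gives a necessary and sufficient condition for the value of mediation to be $1$. The second and third results take messages from a countable set, such as the finite strings. The proof of the first result does not use either of them.

\subsection{Related Literature}

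Cheap talk goes back to Crawford and Sobel~\cite{CS}, and Aumann and Hart~\cite{AH} analyzed long conversations through martingales of beliefs and payoffs. Goltsman et al.~\cite{GHPS} compared such conversations with mediation in the framework of Crawford and Sobel. The ratio studied here was adapted by AGT from Ashlagi, Monderer and Tennenholtz~\cite{AMT}.

AGT's proof first assumes that the sender is never indifferent. It describes the mediated outcomes by two probabilities, reduces the receiver's constraints to a linear inequality in them, and solves that inequality in five sign cases. It then optimizes in the one remaining case, and treats indifferent types by a further reduction~\cite[Propositions~5--8]{AGT}. We keep their starting point, the elementary incentive conditions called (S) and (R) below, and we prove what we need about them. The parametrization, the sign cases, the optimization and the treatment of ties are all replaced by one averaging step.

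That the best equilibrium with two actions is either uninformative or follows the sender's wishes is not our observation. Besides AGT, it appears for one round of unmediated talk in Babichenko et al.~\cite[Section~4.2]{BTXZ}, in Arieli, Geffner and Tennenholtz~\cite[Propositions~1 and~2]{AGT2}, and in Geffner~\cite[Proposition~1]{G}. The closest later work we know is by Whitmeyer and Zhang~\cite[Proposition~3.5(ii)]{WZ}, who prove the sender's half of the theorem. They also separate constant from non-constant outcomes, and in the second case they construct an obedient outcome that gives every type its preferred action. Their proposition does not compare the receiver's payoffs. In our proof that comparison is the only real step, and obedience follows from it. We rely here on the outline in their main text and have not examined the construction in their appendix, which may overlap with ours. The receiver's half is in the spirit of results showing that commitment has no value, by Glazer and Rubinstein~\cite{GR}, Ben-Porath, Dekel and Lipman~\cite{BDL} and Whitmeyer~\cite{W}. Rounding at a random threshold is a standard device.

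Our counterexample is obtained from AGT's Example~2 by splitting one type in two and adjusting the utilities. The idea that the sender can steer the receiver's belief comes from their analysis of that example~\cite[Section~5]{AGT}. We extend it to any finite number of types and, by a reweighting in the style of Doob's $h$-transform, to infinite conversations.

\section{Formal Definitions}

This section fixes the model and the notation.

An \emph{information transmission game} $\Gamma$ consists of a finite set $T$ of types, a prior $q$ on $T$, a set $A$ of actions, and utilities $u_s,u_r:T\times A\to\mathbb{R}$. The sender (she) learns the type and the receiver (he) picks the action. Types of probability zero affect no expected utility, so we discard them. With one action there is nothing to prove, so we take $A=\{0,1\}$ throughout.

An \emph{outcome} is a map $x:T\to[0,1]$, where $x(t)$ is the probability of action $1$ at type $t$. We write $\zero$ and $\one$ for the outcomes that are identically $0$ and $1$. For $f:T\times A\to\mathbb{R}$, the expectation of $f$ under $x$ is
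$$f(x):=\sum_{t\in T}q(t)\big[x(t)f(t,1)+(1-x(t))f(t,0)\big],$$
which is an affine function of $x$.

\subsection{Games with Communication}

In the \emph{long cheap talk extension} $\Gamma_{CT}$, the players exchange simultaneous messages in rounds, and the receiver acts afterwards. Messages come from a countable set that contains $0$, $1$ and the empty message. Each player remembers the past and can randomize privately. The conversation may be finite or, as in~\cite{AH}, infinite. We regard a finite conversation as continued by empty messages.

In the \emph{mediator extension} $\Gamma_d$, the players exchange private messages only with a mediator. The mediator has no preferences, and its strategy is specified as part of the equilibrium. In both extensions, \emph{equilibrium} means Bayesian Nash equilibrium.

\subsection{Welfare and the Value of Mediation}

A \emph{welfare function} is a map $w:T\times A\to[0,\infty)$. Let $NE^w(\Gamma_d)$ and $NE^w(\Gamma_{CT})$ be the suprema of $w(x)$ over the equilibrium outcomes $x$ of the two extensions. The \emph{value of mediation} is
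$$M^w(\Gamma):=\frac{NE^w(\Gamma_d)}{NE^w(\Gamma_{CT})},$$
where $0/0=1$ and $c/0=+\infty$ for $c>0$. A mediator that only forwards messages reproduces any equilibrium of $\Gamma_{CT}$, so $M^w(\Gamma)\ge 1$.

\begin{definition}
Consider the implication
$$u_s(y)\ge u_s(x)\ \text{ and }\ u_r(y)\ge u_r(x)\quad\Longrightarrow\quad w(y)\ge w(x).$$
We say that $w$ is \emph{monotone in expectation} if it holds for all outcomes $x,y$, and \emph{pointwise monotone} if it holds for all $x,y\in T\times A$.
\end{definition}

A welfare function of the form $\alpha u_s+\beta u_r+\gamma$ with $\alpha,\beta\ge0$ has both properties.

\section{Main Results}

We begin with AGT's theorem, under the hypothesis that their proof uses.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an information transmission game with at most two actions. For every equilibrium of $\Gamma_d$ there is an equilibrium of $\Gamma_{CT}$, in which at most one bit is sent, that gives the receiver and each type of the sender at least the same expected utility. Consequently, if $w$ is monotone in expectation, then
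$$M^w(\Gamma)=1.$$
\end{theorem}

AGT state the last conclusion for pointwise monotone $w$. The following example shows that this hypothesis does not suffice.

\begin{example}\label{ex}
Let $q$ be uniform on $T=\{t_0,t_1,t_2\}$, and let
$$
\begin{array}{c|cc}
u_s&0&1\\ \hline
t_0&1&0\\ t_1&0&1\\ t_2&1&0
\end{array}
\qquad\qquad
\begin{array}{c|cc}
u_r&0&1\\ \hline
t_0&3&0\\ t_1&0&1\\ t_2&3&4
\end{array}
\qquad\qquad
\begin{array}{c|cc}
w&0&1\\ \hline
t_0&0&0\\ t_1&0&0\\ t_2&0&1
\end{array}
$$
Since $w=\max(u_r-3,0)$ entry by entry, $w$ is pointwise monotone.
\end{example}

\begin{proposition}\label{prop:ex}
In Example~\ref{ex}, $M^w(\Gamma)=+\infty$. For every $\epsilon>0$, the strictly positive and pointwise monotone function $w+\epsilon$ satisfies $M^{w+\epsilon}(\Gamma)\ge 1+\frac{1}{6\epsilon}$.
\end{proposition}

The step of~\cite{AGT} that fails comes just after their Proposition~7, where an outcome that maximizes both expected utilities is taken to maximize $w$. In Example~\ref{ex}, the outcome $(0,1,0)$ gives the sender $1$ and the receiver $\frac73$, while $(\frac12,1,\frac12)$ gives them only $\frac23$ and $2$. Yet the first has welfare $0$ and the second has welfare $\frac16$.

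To describe all welfare functions for which mediation has no value, call $a\in A$ the \emph{default} if it is the receiver's unique best action under the prior. There is no default when $u_r(\zero)=u_r(\one)$. Consider three conditions on an outcome $x$.
\begin{itemize}
\item[(S)] $x$ attains its maximum at every type that strictly prefers $1$, and its minimum at every type that strictly prefers $0$.
\item[(R)] $u_r(x)\ge u_r(\zero)$ and $u_r(x)\ge u_r(\one)$.
\item[(D)] If there is a default $a$, then $x(t)=a$ at every type $t$ that strictly prefers $a$.
\end{itemize}
Here and below, the preferences of a type are those of the sender. Each condition is a finite system of weak linear inequalities, and the constant outcome given by a best action under the prior satisfies all three.

\begin{theorem}\label{thm:all}
Let $\Gamma$ be an information transmission game with two actions and let $w$ be any welfare function. Then
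\begin{align*}
NE^w(\Gamma_d)&=\max\{w(x): x\text{ satisfies (S) and (R)}\},\\
NE^w(\Gamma_{CT})&=\max\{w(x): x\text{ satisfies (S), (R) and (D)}\}.
\end{align*}
In particular, $M^w(\Gamma)=1$ if and only if some maximizer of the first problem satisfies (D).
\end{theorem}

Proposition~\ref{prop:ex} and Theorem~\ref{thm:all} use the countability of the message set. Theorem~\ref{thm:main} does not.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The plan is to round the mediated outcome at a well-chosen threshold and let the sender announce the result.

\begin{proof}
\emph{Step 1: two deviations.} Let $x$ be an equilibrium outcome of $\Gamma_d$. It satisfies (S) because any type can imitate any other, and (R) because the receiver can ignore what he hears. If $x$ is constant, then by (R) it is a best response to the prior. It is therefore an equilibrium of $\Gamma_{CT}$ for the sender to be silent and for the receiver to play $x$ whatever he hears. So assume that $x$ is not constant.

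\medskip
\emph{Step 2: rounding.} Draw $\theta$ uniformly from $(0,1)$ and let
$$y_\theta(t):=\begin{cases}1&\text{if }x(t)>\theta,\\ 0&\text{otherwise.}\end{cases}$$
The average of $y_\theta$ is $x$, so the average of $u_r(y_\theta)$ is $u_r(x)$. Whenever $y_\theta$ is constant, (R) gives $u_r(y_\theta)\le u_r(x)$. Since $y_\theta$ is non-constant with positive probability, some non-constant $y=y_\theta$ satisfies
$$u_r(y)\ge u_r(x).$$
In particular $y$ satisfies (R). Being non-constant, $y$ equals $1$ where $x$ is largest and $0$ where $x$ is smallest. By (S), it gives every type one of her best actions.

\medskip
\emph{Step 3: one bit suffices.} Let the sender send $y(t)$, and let the receiver play $1$ if he receives $1$ and play $0$ otherwise. The sender already gets a best action, so she cannot gain by deviating. The receiver's other pure responses to the bit lead to $\zero$, $\one$ and $\one-y$. The first two are no improvement, by (R), and therefore neither is the third:
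$$u_r(\one-y)=u_r(\zero)+u_r(\one)-u_r(y)\le u_r(y).$$
So $y$ is an equilibrium outcome of $\Gamma_{CT}$ that is at least as good as $x$ for the receiver and for every type.

\medskip
If $w$ is monotone in expectation, it follows that $NE^w(\Gamma_{CT})\ge NE^w(\Gamma_d)$, and hence $M^w(\Gamma)=1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ex}}

We use two lemmas, both valid in every information transmission game with two actions. The first is AGT's Proposition~5, whose short proof we include.

\begin{lemma}\label{lem:mediator}
The equilibrium outcomes of $\Gamma_d$ are exactly the outcomes that satisfy (S) and (R).
\end{lemma}

\begin{proof}
Necessity is Step~1 of Section~\ref{sec:main}. Conversely, let $x$ satisfy (S) and (R). The sender reports her type, and the mediator treats a missing or invalid report as some fixed type. On report $t$ it recommends action $1$ with probability $x(t)$ and action $0$ otherwise, and the receiver obeys. Truthful reporting is optimal by (S). Obeying is optimal by the calculation in Step~3, which uses only (R).
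\end{proof}

The second lemma is the constraint that separates a conversation from a mediator.

\begin{lemma}\label{lem:default}
Every equilibrium outcome of $\Gamma_{CT}$ satisfies (D).
\end{lemma}

The receiver's expected gain from playing the default is a martingale that starts out positive, so in each round the sender has a message that keeps it positive. For conversations of bounded length, this already proves the lemma. In an unbounded conversation, such choices could lead into a null set of transcripts, on which the receiver's action is unconstrained. The proof avoids this by choosing among the favorable messages at random.

\begin{proof}
By symmetry, suppose that the default is $0$. Fix an equilibrium, and let $P$ and $\E$ denote probability and expectation under it. Put $g:=u_r(t,0)-u_r(t,1)$, where $t$ is the realized type, so that $\delta:=\E[g]>0$. It suffices to find a strategy for the sender against which the receiver plays $0$ almost surely. Indeed, a type that strictly prefers $0$ and does not always get it would then have a profitable deviation.

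Represent each player's randomization by an independent private seed. Let $h_n$ be the transcript of the first $n$ rounds, let $\mathcal F_n$ be generated by $h_n$ and the receiver's seed, and let $\mathcal F_\infty$ be generated by all the $\mathcal F_n$. For a transcript $h$ and a next message $m$ of the sender that have positive probability, let
$$G(h):=\E[g\mid h],\qquad G(h,m):=\E[g\mid h,m].$$
Then $G(h)=\sum_m P(m\mid h)G(h,m)$.

The event $\{h_n=h\}$ is the intersection of an event about the type and the sender's seed with an event about the receiver's seed. Given $h$, the receiver's seed is therefore independent of $(t,m)$, and its conditional law does not depend on the sender's strategy. In particular $G(h_n)=\E[g\mid\mathcal F_n]$, and $G(h_{n+1})=G(h_n,m)$ when the sender's message is $m$, whatever the receiver sends in the same round.

Write $z^+:=\max(z,0)$. At a transcript $h$ with $P(h)>0$ and $G(h)>0$, let the sender send $m$ with probability
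\begin{equation}\label{eq:tilt}
Q(m\mid h):=\frac{P(m\mid h)\,G(h,m)^+}{\sum_{m'}P(m'\mid h)\,G(h,m')^+}\ \le\ P(m\mid h)\,\frac{G(h,m)^+}{G(h)}.
\end{equation}
The inequality holds because the denominator is at least $G(h)$. The empty transcript has $G=\delta>0$, and almost surely each new transcript again has $P>0$ and $G>0$. So \eqref{eq:tilt} defines a strategy. Let $Q$ denote probability when it is played against the receiver's equilibrium strategy.

Conditional on the receiver's seed, the probability of the sender's first $n$ messages is a product of factors $P(m\mid h)$ in equilibrium, and of factors $Q(m\mid h)$ under the deviation. The ratios on the right of \eqref{eq:tilt} telescope, so
$$Q(B)\le\frac1\delta\,\E\big[1_B\,G(h_n)^+\big]\qquad\text{for all }B\in\mathcal F_k\text{ and }n\ge k.$$
The bounded martingale $G(h_n)$ converges in $L^1(P)$ to $G_\infty:=\E[g\mid\mathcal F_\infty]$. Hence
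\begin{equation}\label{eq:dom}
Q(B)\le\frac1\delta\,\E\big[1_B\,G_\infty^+\big]
\end{equation}
for all $B\in\bigcup_k\mathcal F_k$, and then for all $B\in\mathcal F_\infty$ by the monotone class theorem.

Now let $B\in\mathcal F_\infty$ be the event that the receiver plays $1$. We have $G_\infty\le0$ on $B$, $P$-almost surely, since otherwise he would gain by playing $0$ on $B\cap\{G_\infty>0\}$. By \eqref{eq:dom}, $Q(B)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
We have $u_r(\zero)=2>\frac53=u_r(\one)$, so the default is $0$. Type $t_2$ strictly prefers $0$. By Lemma~\ref{lem:default}, the pair $(t_2,1)$ has probability zero in every equilibrium of $\Gamma_{CT}$, and so $NE^w(\Gamma_{CT})=0$.

The outcome $x=(\frac12,1,\frac12)$ satisfies (S). It also satisfies (R), because $u_r(x)=\frac13(\frac32+1+\frac72)=2$. By Lemma~\ref{lem:mediator}, $NE^w(\Gamma_d)\ge w(x)=\frac16$, and so $M^w(\Gamma)=+\infty$. Adding $\epsilon$ to $w$ adds $\epsilon$ to both optimal values, which gives the second claim.
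\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

The formula for $NE^w(\Gamma_d)$ follows from Lemma~\ref{lem:mediator}. Every equilibrium outcome of $\Gamma_{CT}$ is also one of $\Gamma_d$, so it satisfies (S) and (R), and it satisfies (D) by Lemma~\ref{lem:default}. Since $w$ is affine on outcomes, the formula for $NE^w(\Gamma_{CT})$ reduces to the following lemma.

\begin{lemma}
Every outcome $x$ that satisfies (S), (R) and (D) is a convex combination of equilibrium outcomes of $\Gamma_{CT}$.
\end{lemma}

\begin{proof}
If $x$ is constant, it is itself such an outcome, by Step~1 of Section~\ref{sec:main}. Otherwise write $x$ as the average of the $y_\theta$, as in Step~2. Let $I$ be the set of $\theta\in(0,1)$ for which $y_\theta$ gives every type one of her best actions. By (S), $I$ contains every $\theta$ for which $y_\theta$ is non-constant, so $I$ has positive measure.

Let $\bar y$ be the average of $y_\theta$ over $I$. It gives every type a best action with probability one. For $\theta\notin I$, the outcome $y_\theta$ is constant and gives the receiver at most $u_r(x)$. Hence $u_r(\bar y)\ge u_r(x)$, and $\bar y$ satisfies (R). Step~3, with type $t$ sending $1$ with probability $\bar y(t)$, shows that $\bar y$ is an equilibrium outcome of $\Gamma_{CT}$.

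It remains to check that, for $\theta\notin I$, the constant $y_\theta$ is a best action under the prior, and hence an equilibrium outcome by Step~1. Suppose that $y_\theta=\one$ while the default is $0$. Then $x>\theta>0$ everywhere, so by (D) no type strictly prefers $0$, which means that $\theta\in I$. Similarly, if $y_\theta=\zero$ while the default is $1$, then $x\le\theta<1$ everywhere, so no type strictly prefers $1$, and again $\theta\in I$.
\end{proof}

\section{Conclusion and Further Work}

In finite games with two actions, rounding at a threshold shows that a mediator cannot raise the best equilibrium value of any welfare function that is monotone in expectation. Pointwise monotonicity is not enough. With countable message sets, the whole gap for an arbitrary welfare function comes from one constraint: in a direct conversation, the sender can always force the receiver's default action.

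The rounding relies on the fact that a lottery over two actions is a single number, and AGT give a game with three actions in which both players gain from mediation. It would be interesting to identify larger classes of games, for instance with ordered actions, in which the mediator's coin can still be fixed at no cost to either player.

\begin{thebibliography}{99}

\bibitem{AGT} I.~Arieli, I.~Geffner and M.~Tennenholtz. The value of mediation in long cheap talk. arXiv:2312.14793, 2023.

\bibitem{AGT2} I.~Arieli, I.~Geffner and M.~Tennenholtz. Optimal information design in sender-receiver cheap talk interactions. arXiv:2401.03671, 2024.

\bibitem{AMT} I.~Ashlagi, D.~Monderer and M.~Tennenholtz. On the value of correlation. \emph{Journal of Artificial Intelligence Research}, 33:575--613, 2008.

\bibitem{AH} R.~J. Aumann and S.~Hart. Long cheap talk. \emph{Econometrica}, 71(6):1619--1660, 2003.

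\bibitem{BTXZ} Y.~Babichenko, I.~Talgam-Cohen, H.~Xu and K.~Zabarnyi. Algorithmic cheap talk. arXiv:2311.09011, 2023.

\bibitem{BDL} E.~Ben-Porath, E.~Dekel and B.~L. Lipman. Mechanisms with evidence: Commitment and robustness. \emph{Econometrica}, 87(2):529--566, 2019.

\bibitem{CS} V.~P. Crawford and J.~Sobel. Strategic information transmission. \emph{Econometrica}, 50(6):1431--1451, 1982.

\bibitem{G} I.~Geffner. Sender-receiver games with payment commitments. arXiv:2610.05588, 2026.

\bibitem{GR} J.~Glazer and A.~Rubinstein. On optimal rules of persuasion. \emph{Econometrica}, 72(6):1715--1736, 2004.

\bibitem{GHPS} M.~Goltsman, J.~H\"orner, G.~Pavlov and F.~Squintani. Mediation, arbitration and negotiation. \emph{Journal of Economic Theory}, 144:1397--1420, 2009.

\bibitem{W} M.~Whitmeyer. Bayesian elicitation. arXiv:1902.00976, 2019.

\bibitem{WZ} M.~Whitmeyer and K.~Zhang. Mediated disclosure. arXiv:2610.36490, 2026.

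\end{thebibliography}

\end{document}
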